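# A Short Proof of the Limit Theorems for Biased and Unbiased Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scott and Terrell (1986) showed that the biased cross-validation criterion of a kernel density estimate is asymptotically normal. They also found the asymptotic variances of the bandwidths chosen by biased and unbiased cross-validation. We give a short, self-contained proof of these results. We assume that the characteristic function of the density is $O(t^{-4})$ and that the kernel is a symmetric density of compact support. The kernel must be Lipschitz for the unbiased method and have three square-integrable derivatives for the biased one. The original conditions imply these. When the search is confined to bandwidths below a fixed multiple $b>1$ of the asymptotically optimal one, both selected bandwidths are asymptotically normal, and their first two moments converge. The passage from a fixed bandwidth to the selected one uses a single weighted integral inequality and second moments at single bandwidths. No discretization, chaining or preliminary consistency theorem is needed.

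**Key Words:** Bandwidth selection; Cross-validation; Kernel density estimation; U-statistics.

## 1. Introduction

### 1.1. Purpose and Scope

Least-squares, or unbiased, cross-validation (UCV) is due to Rudemo (1982) and Bowman (1984). Scott and Terrell (1986), hereafter ST, proposed biased cross-validation (BCV) as a less variable alternative. Their central theorem has a "vertical" part, the mean, variance and normal limit of the BCV curve (ST, Theorem 3.2). It also has a "horizontal" part, the consistency and variability of the minimizing bandwidth (ST, Corollary 3.2 and Theorem 4.2), which they compare with that of UCV (ST, Theorem 4.1). We prove all of these statements.

The main difficulty is that the selected bandwidth is random. ST take a limit theorem for the derivative of the criterion at a fixed bandwidth and evaluate it at the selected one, a step that requires uniform control in the bandwidth. Hall and Marron (1987) supply such control for UCV. They use moments of all orders, a fine grid of bandwidths, Hölder continuity of the kernel's derivative, and a preliminary rate of convergence. Park and Marron (1990) give the normal limits for both selectors. The short expansion of Savchuk, Hart and Sheather (2010), for a related selector, takes the negligibility of the remainder as a hypothesis.

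Our proof makes two simplifications.

1. We compare values of the criterion instead of setting its derivative to zero. The noise in the derivative then enters only through integrals, whose moments are controlled one bandwidth at a time. One inequality, (6.4), gives consistency and the exact rate together.
2. The BCV curve and the derivatives of both curves are statistics of a single type. One lemma replaces ST's separate expansions for four kernels and their cross-covariances.

The fixed-bandwidth central limit theorem is proved here rather than quoted. Apart from textbook analysis and probability, we use only Burkholder's inequality, and only for the convergence of moments.

Section 2 lists the conditions, Sections 3 and 4 state the results, and Section 5 discusses related work. The proofs are collected in Section 6.

We write $R(\psi)=\int\psi^2$, $M_h(x)=h^{-1}M(x/h)$ and $\hat M(t)=\int e^{itx}M(x)\,dx$. The norm $\|\cdot\|_p$ is that of $L^p$ for random variables. Constants $C$, and those implied by $O(\cdot)$, do not depend on $n$ or $h$.

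### 1.2. An Example

For standard normal data and the triweight kernel $\frac{35}{32}(1-x^2)_+^3$, ST obtain the values $1.243\,n^{-3/10}$ and $0.250\,n^{-3/10}$ for the standard deviations of the UCV and BCV bandwidths. By Theorem 4.2 below, these are the scales of the normal limits and, asymptotically, the actual standard deviations. The proof shows that near the optimum both curves look like the same parabola plus a random straight line. Only the variance of the slope of that line distinguishes the two methods.

## 2. Asymptotic Error and Conditions

Let $X,X_1,\dots,X_n$ be independent with density $f$. Throughout, $K$ is a symmetric probability density vanishing outside $[-1,1]$, and $\mu_2=\int x^2K(x)\,dx$. The asymptotic mean integrated squared error of the kernel estimate and its minimizer are

$$AMISE(h)=\frac{R(K)}{nh}+\frac{\mu_2^2}{4}h^4R(f''),\qquad h^*=\left\{\frac{R(K)}{n\mu_2^2R(f'')}\right\}^{1/5}.$$

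We use the following conditions.

- **(F)** $|\hat f(t)|\le C/(1+t^4)$.
- **(K1)** $K$ is Lipschitz on the real line.
- **(K2)** $K$ is continuously differentiable, $K'$ is absolutely continuous, and $R(K'')<\infty$.
- **(K3)** (K2) holds, $K''$ is absolutely continuous, and $R(K''')<\infty$.

ST's condition (C1) makes $f^{iv}$ integrable, so that $t^4\hat f(t)$ is bounded and (F) holds. Their (C2a) implies (K1), and their (C2b) implies (K3). Under (F), Fourier inversion and Plancherel's identity show that $f$ and $f''$ are bounded and that $0<R(f^{(j)})<\infty$ for $0\le j\le3$.

## 3. The Criteria and Their Vertical Variability

### 3.1. A Common Form

Put $\gamma=K*K-2K$, $\phi=K''*K''$ and

$$T_h(M)=n^{-2}\sum_{i\ne j}M_h(X_i-X_j).$$

The two criteria, (3.11) and (3.17) of ST, are

$$CV(h)=\frac{R(K)}{nh}+T_h(L),\qquad L=\gamma\ \text{ for UCV},\qquad L=\tfrac14\mu_2^2\phi\ \text{ for BCV}.\tag{3.1}$$

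Since $\hat K(t)=1-\mu_2t^2/2+O(t^4)$, we have, as $t\to0$,

$$\hat\gamma=(1-\hat K)^2-1=-1+\tfrac14\mu_2^2t^4+O(t^6),\qquad \tfrac14\mu_2^2\hat\phi=\tfrac14\mu_2^2t^4\hat K^2=\tfrac14\mu_2^2t^4+O(t^6).\tag{3.2}$$

Call $M$ a *weight with constant $\beta$* if it is bounded, even, Borel and compactly supported, and $\hat M(t)=\beta t^4+O(t^6)$ as $t\to 0$. Because $\hat M$ is bounded, this estimate then holds for all $t$.

We recall the decomposition of Hoeffding (1948). For a bounded symmetric function $k$, let $g(x)=Ek(x,X)$, $\theta=Eg(X)$ and $H(x,y)=k(x,y)-g(x)-g(y)+\theta$. Then

$$n^{-2}\sum_{i\ne j}k(X_i,X_j)=\frac{n-1}{n}\theta+\frac{2(n-1)}{n^2}\sum_i\{g(X_i)-\theta\}+U,\qquad U=\frac2{n^2}\sum_{i<j}H(X_i,X_j).\tag{3.3}$$

Since $EH(x,X)=0$, all the summands are uncorrelated. The middle term therefore has variance at most $4Eg^2/n$, and

$$EU^2=\frac{2(n-1)}{n^3}EH^2,\qquad EH^2=Ek^2-2Eg^2+\theta^2\le Ek^2.\tag{3.4}$$

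When $k(x,y)=M_h(x-y)$ we write $U=U_h(M)$. This is linear in $M$.

**Lemma 3.1.** *Assume (F) and let $0<h\le1$.*

*(a) If $M$ is bounded, even and compactly supported, then $EU_h(M)^2\le 2R(M)R(f)/(n^2h)$.*

*(b) If $M$ is a weight with constant $\beta$, then*

$$T_h(M)=\beta h^4R(f'')+U_h(M)+W_h(M),$$

*where $W_h$ is uncorrelated with $U_h$, and*

$$EW_h=O(h^6+h^4/n),\qquad \operatorname{Var}W_h=O(h^7/n),\qquad EU_h^2=\frac{2(n-1)}{n^3}\left\{\frac{R(M)R(f)}{h}+O(h)\right\}.$$

*(c) If $M$ is a weight, $h\to0$ and $nh\to\infty$, then $n\sqrt h\,U_h(M)\to N\{0,2R(M)R(f)\}$ in distribution.*

### 3.2. Biased Cross-Validation

For the histogram with counts $\nu_m$ in the bins $[mh,(m+1)h)$, the biased criterion is

$$e_1(h)=\frac5{6nh}+\frac1{12n^2h}\sum_m(\nu_{m+1}-\nu_m)^2.$$

**Theorem 3.2.** *Assume (F) and (K2). For $0<h\le1$,*

$$E\,BCV(h)=AMISE(h)+O(h^6+h^4/n),$$

$$\operatorname{Var}BCV(h)=\Big(1-\frac1n\Big)\frac{\mu_2^4R(\phi)R(f)}{8n^2h}+O(h/n^2+h^7/n),$$

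$$\operatorname{Var}e_1(h)=\Big(1-\frac1n\Big)\frac{R(f)}{12n^2h}+O(h/n^2+h^4/n).$$

*If $nh\to\infty$ and $nh^8\to0$, then $BCV(h)$ is asymptotically normal with this mean and variance.*

ST do not state a range for $h$, and their proof of normality takes $h=cn^{-1/5}$. Their formulas omit the factor $1-1/n$ and have errors $O(n^{-1})$, $O(h/n^2)$ and $O(n^{-2})$, respectively. The first two follow from Theorem 3.2 for $h$ between the orders $n^{-1/2}$ and $n^{-1/6}$, and the third for $h$ between the orders $n^{-1}$ and $n^{-1/4}$. These ranges contain the optimal orders, $n^{-1/5}$ for the kernel estimate and $n^{-1/3}$ for the histogram.

## 4. Limit Distribution of the Smoothing Parameters

### 4.1. The Criterion as Drift Plus Integrated Noise

Assume (K1) for UCV and (K3) for BCV. In both cases $L$ is Lipschitz; for BCV this is because $\phi'=K''*K'''$ is bounded, by the Cauchy–Schwarz inequality. Take a bounded odd Borel version of $L'$ and set

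$$J(c)=-L(c)-cL'(c).$$

Then $\hat J(t)=t\hat L'(t)$. The function $\hat L$ is entire, so (3.2) may be differentiated. It follows that, *for either method, $J$ is a weight with constant $\mu_2^2$*. Integration by parts gives $\int 2cLL'=-R(L)$, and so $R(J)=R(cL')>0$.

Define $\varepsilon=\sqrt{h^*}$, $\kappa=R(K)/(nh^*)=\mu_2^2h^{*4}R(f'')$, and

$$\Delta(r)=\frac1r+\frac{r^4}4-\frac54,\qquad Y(v)=\frac{T_{vh^*}(J)-\mu_2^2(vh^*)^4R(f'')}{\kappa\varepsilon}.$$

For each $x$, the map $h\mapsto L_h(x)$ is locally Lipschitz, and $h\,\partial_hL_h(x)=J_h(x)$ for almost every $h$. Integrating gives the exact identity

$$\frac{CV(rh^*)-CV(h^*)}{\kappa}=\Delta(r)+\varepsilon\int_1^rY(v)\,\frac{dv}v,\qquad r>0.\tag{4.1}$$

The drift satisfies $\Delta(1)=\Delta'(1)=0$ and $\Delta''(1)=5$. Since $r^4/4\ge r-3/4$, it also satisfies

$$\Delta(r)\ge(1-r)^2/r.\tag{4.2}$$

We need three facts about the noise.

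**Lemma 4.1.** *Assume (F) and the kernel conditions above. Fix $b>1$, and let $n$ be so large that $bh^*\le1$.*

*(a) $\|Y(v)\|_2\le Cv^{-1/2}$ for $0<v\le b$.*

*(b) $\|Y(v_n)-Y(1)\|_2\to0$ whenever $v_n\to1$.*

*(c) $Y(1)\to N\{0,\,2R(J)R(f)/R(K)^2\}$ in distribution.*

### 4.2. The Selected Bandwidths

Fix $0\le a<1<b$. Let $\tilde h$ be any measurable minimizer of $CV$ over $\{h>0: ah^*\le h\le bh^*\}$. A minimizer exists almost surely, because $CV$ is continuous and equals $R(K)/(nh)$ once $2h$ is below the smallest spacing of the data. Following ST, put $\rho(c)=c\gamma'(c)$ and $\psi(c)=c\phi'(c)$.

**Theorem 4.2.** *Assume (F), together with (K1) for UCV or (K3) for BCV. Then $(\tilde h-h^*)/\sigma$ converges in distribution to $N(0,1)$, its mean tends to $0$, and its variance tends to $1$. Here*

$$\sigma_{UCV}^2=\frac{2R(\rho)R(f)}{25\,n^2h^{*7}\mu_2^4R(f'')^2},\qquad \sigma_{BCV}^2=\frac{R(\psi)R(f)}{200\,n^2h^{*7}R(f'')^2}.$$

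*In particular, $\tilde h/h^*\to1$ in probability, with relative error of order $n^{-1/10}$.*

This contains ST's Theorem 4.1, their Corollaries 3.2 and 3.3, and their Theorem 4.2. The last asserts "asymptotic moments," and it holds whether these are read as moments of the limit or as limits of moments. Their efficiency ratio $\sigma_{UCV}/\sigma_{BCV}=4\mu_2^{-2}\{R(\rho)/R(\psi)\}^{1/2}$ follows at once.

## 5. Discussion and Related Work

### 5.1. Earlier Work

The limit laws are not new; the contribution is the proof. The closest earlier arguments are those of ST and of Hall and Marron (1987). Van Es (1992) treats UCV for densities with jumps or kinks, and Nolan and Pollard (1987) control cross-validation criteria uniformly through U-process theory. Lee, Ryu, Lee and Jeon (arXiv:2612.43616) also work with Lipschitz kernels and almost-everywhere derivatives in $h$. They determine the limit in probability of rescaled multifold cross-validation bandwidths on manifolds.

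Several of our ingredients are borrowed. The Fourier view of cross-validation appears in Chiu (1991). Lemma 3.1(c) uses the martingale of Hall (1984) and the classical characteristic-function proof of the martingale central limit theorem. More general theorems of that kind are in Jammalamadaka and Janson (1986) and Robins et al. (2016). Locating a minimizer by a rate bound followed by a local quadratic approximation is standard in M-estimation (van der Vaart and Wellner 1996, Section 3.2). There the rate comes from maximal inequalities on shells, which (6.4) replaces. We have not seen (6.4) used for this problem.

### 5.2. Why the Argument Is Shorter

The equation $CV'(\tilde h)=0$ involves $Y$ at a random point, so it calls for a bound on the supremum of $Y$. The inequality $CV(\tilde h)\le CV(h)$ involves only integrals of $Y$, and expectations pass through integrals. The sample paths of $Y$ need not even be continuous. For this reason the UCV result covers the Epanechnikov and triangular kernels with no extra work.

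## 6. Proofs of Results

### 6.1. Proof of Lemma 3.1 in Section 3.1

**Parts (a) and (b).** The difference $X_1-X_2$ has density $f_2(u)=\int f(x)f(x+u)\,dx$, and

$$0\le R(f)-f_2(u)=\tfrac12\int\{f(x+u)-f(x)\}^2dx\le\tfrac12u^2R(f').$$

Hence $Ek^2=h^{-1}\int M(c)^2f_2(hc)\,dc$ is at most $R(M)R(f)/h$, and differs from it by $O(h)$. With (3.4), this proves (a).

Now let $M$ be a weight. Since $g=M_h*f$, Plancherel's identity and (F) give

$$\theta=\frac1{2\pi}\int\hat M(ht)|\hat f(t)|^2dt=\beta h^4R(f'')+O(h^6),$$

$$Eg^2\le R(g)\sup f\le C\int\hat M(ht)^2t^{-8}dt=Ch^7\int\hat M(t)^2t^{-8}dt=O(h^7).$$

Substituting in (3.3) and (3.4) proves (b).

**Part (c).** We have $|k|\le C/h$ and $E|k(x,X)|\le\sup f\int|M|$. Thus $g$ and $\theta$ are bounded, and

$$|H|\le C/h,\qquad E|H(x,X)|\le C,\qquad EH(x,X)=0\quad\text{for all }x.\tag{6.1}$$

By Fubini's theorem, $G(x,y)=E\{H(x,X)H(y,X)\}$ has the same three properties. In particular $E|H(x,X)|^p\le Ch^{1-p}$ for $p\ge1$, and $EG(X_1,X_2)^2\le C/h$.

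The variables $D_j=\sum_{i<j}H(X_i,X_j)$ are martingale differences. Given $X_j$, each is a sum of independent centered terms, so

$$ED_j^4\le C(nh^{-3}+n^2h^{-2}),\qquad 0<h\le1.\tag{6.2}$$

Put $\xi_j=\sqrt hD_j/n$. Since $nh\to\infty$, (6.2) gives $E|\xi_j|^3=O(n^{-3/2})$. The conditional variance of $\xi_j$ given $X_1,\dots,X_{j-1}$ is

$$V_j=\frac h{n^2}\sum_{i<j}G(X_i,X_i)+\frac{2h}{n^2}\sum_{i<l<j}G(X_i,X_l).$$

These summands are uncorrelated, so $\operatorname{Var}V_j\le Cn^{-2}(n^{-1}+h)$. The means $w_j=EV_j=(j-1)hEH^2/n^2$ are $O(1/n)$, and $\sum_j w_j\to R(M)R(f)/2$ by (b).

Fix $t$ and let $\chi_j=E\exp\{it(\xi_1+\dots+\xi_j)\}$. Conditioning on the past and expanding $e^{it\xi_j}$ gives

$$\left|\chi_j-(1-\tfrac12t^2w_j)\chi_{j-1}\right|\le\tfrac12t^2E|V_j-w_j|+\tfrac16|t|^3E|\xi_j|^3=o(1/n),$$

uniformly in $j$. For large $n$ the factors $1-\frac12t^2w_j$ lie in $[0,1]$, so

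$$\chi_n=\prod_j(1-\tfrac12t^2w_j)+o(1)\to\exp\{-t^2R(M)R(f)/4\}.$$

Since $n\sqrt h\,U_h=2\sum_j\xi_j$, part (c) follows. ∎

### 6.2. Proof of Theorem 3.2 in Section 3.2

By (K2) and (3.2), $L=\mu_2^2\phi/4$ is a weight with constant $\mu_2^2/4$. Thus

$$BCV(h)=AMISE(h)+U_h(L)+W_h(L),$$

and Lemma 3.1(b) gives the mean and variance. Normality follows from Lemma 3.1(c), because $n^2h\operatorname{Var}W_h=O(nh^8)\to0$.

For the histogram, expanding the squares gives $e_1(h)=1/(nh)+n^{-2}\sum_{i\ne j}k(X_i,X_j)$. Here $12h\,k$ equals $2$ for points in the same bin, $-1$ for points in adjacent bins, and $0$ otherwise. Let $p_m$ be the bin probabilities. On bin $m$,

$$|g|=\frac{|2p_m-p_{m-1}-p_{m+1}|}{12h}\le\frac{h^2}{12}\sup|f''|.$$

If $\bar f$ denotes the binwise average of $f$, then $0\le R(f)-h^{-1}\sum p_m^2=R(f-\bar f)\le h^2R(f')$. Also $\sum(p_{m+1}-p_m)^2\le h^3R(f')$ by the Cauchy–Schwarz inequality. Therefore

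$$Ek^2=\frac{6\sum p_m^2-\sum(p_{m+1}-p_m)^2}{144h^2}=\frac{R(f)}{24h}+O(h).$$

Now apply (3.3) and (3.4). ∎

### 6.3. Proof of Lemma 4.1 in Section 4.1

By Lemma 3.1(b),

$$R(K)\,Y(v)=n\varepsilon\,U_{vh^*}(J)+n\varepsilon\,W_{vh^*}(J).\tag{6.3}$$

Since $nh^{*5}$ is constant, the last term has $L^2$ norm at most

$$Cn\varepsilon\,(h^{*6}+h^{*4}/n+h^{*7/2}n^{-1/2})=O(\varepsilon^3),$$

uniformly in $0<v\le b$. Parts (a) and (c) now follow from the corresponding parts of Lemma 3.1.

For (b), note that $U_{vh^*}(J)-U_{h^*}(J)=U_{h^*}(J_v-J)$. By Lemma 3.1(a), $n\varepsilon$ times this difference has second moment at most $2R(f)R(J_v-J)$. That bound tends to $0$ as $v\to1$, because dilation is continuous in $L^2$. ∎

### 6.4. Proof of Theorem 4.2 in Section 4.2

Write $\tilde r=\tilde h/h^*$ and $\tilde s=(\tilde r-1)/\varepsilon$.

**Step 1: a tail bound.** Let $0<\delta<b$ and suppose that $|\tilde r-1|>\delta$. Let $I$ be the interval between $1$ and $\tilde r$. On $I$ we have $1/v\le b/\tilde r$ and $\delta^2+(1-v)^2\le2(1-\tilde r)^2$. Since $CV(\tilde h)\le CV(h^*)$, (4.1) and (4.2) give

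$$\frac{(1-\tilde r)^2}{\tilde r}\le\varepsilon\int_I|Y(v)|\,\frac{dv}v\le\frac{(1-\tilde r)^2}{\tilde r}\;2b\varepsilon\int_0^b\frac{|Y(v)|\,dv}{\delta^2+(1-v)^2}.$$

The random factor cancels, leaving

$$|\tilde r-1|>\delta\quad\Longrightarrow\quad 2b\varepsilon\int_0^b\frac{|Y(v)|\,dv}{\delta^2+(1-v)^2}\ge1.\tag{6.4}$$

Suppose that, for some $p\ge1$,

$$\|Y(v)\|_p\le Cv^{-3/4},\qquad 0<v\le b.\tag{6.5}$$

By Minkowski's inequality, the integral in (6.4) has $L^p$ norm at most $C/\delta$. Indeed, the range $v\le1/2$ contributes $O(1)$, and the rest contributes at most $C\int du/(\delta^2+u^2)=C\pi/\delta$. Markov's inequality with $\delta=\varepsilon x$ gives

$$P(|\tilde s|>x)\le Cx^{-p},\qquad x>0.\tag{6.6}$$

(If $\varepsilon x\ge b$, the probability is zero.) Lemma 4.1(a) gives (6.5) for $p=2$, so $\tilde s$ is bounded in probability.

**Step 2: the limit law.** By (4.1),

$$Q(s):=\frac{CV\{(1+\varepsilon s)h^*\}-CV(h^*)}{\kappa\varepsilon^2}=\frac{\Delta(1+\varepsilon s)}{\varepsilon^2}+\int_0^s\frac{Y(1+\varepsilon u)}{1+\varepsilon u}\,du.$$

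Fix $S>0$. For large $n$, every $s\in[-S,S]$ corresponds to a bandwidth in the search range, and

$$\eta:=\sup_{|s|\le S}\left|Q(s)-\tfrac52s^2-sY(1)\right|\le o(1)+\int_{-S}^S\left|\frac{Y(1+\varepsilon u)}{1+\varepsilon u}-Y(1)\right|du.$$

Lemma 4.1(a), (b) and bounded convergence show that $E\eta\to0$.

The parabola $\frac52s^2+sY(1)$ is minimized at $s_0=-Y(1)/5$. When $|\tilde s|\le S$ and $|s_0|\le S$, the inequality $Q(\tilde s)\le Q(s_0)$ gives $\frac52(\tilde s-s_0)^2\le2\eta$. Both $\tilde s$ and $s_0$ are bounded in probability and $S$ is arbitrary, so

$$\tilde s=-Y(1)/5+o_P(1).$$

By Lemma 4.1(c), $\tilde h-h^*=h^{*3/2}\tilde s$ is asymptotically normal with mean zero and variance

$$\frac{2R(J)R(f)h^{*3}}{25R(K)^2}=\frac{2R(J)R(f)}{25\,n^2h^{*7}\mu_2^4R(f'')^2}.$$

Since $R(J)=R(\rho)$ for UCV and $R(J)=\mu_2^4R(\psi)/16$ for BCV, this is the stated $\sigma^2$.

**Step 3: convergence of moments.** It suffices to verify (6.5) for $p=4$, because (6.6) then makes $\tilde s^2$ uniformly integrable. We bound the two terms of (6.3), with $h=vh^*$ and $M=J$.

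Burkholder's (1973) inequality states that martingale differences satisfy $E(\sum D_j)^4\le CE(\sum D_j^2)^2$ with an absolute constant $C$. By Minkowski's inequality, $\|\sum D_j\|_4^2\le C\sum\|D_j\|_4^2$. Thus (6.2) gives

$$n\varepsilon\|U_h\|_4=\frac{2\varepsilon}n\Big\|\sum_jD_j\Big\|_4\le C\{(nh^*)^{-1/4}v^{-3/4}+v^{-1/2}\}\le Cv^{-3/4}.$$

Next, $g$ is bounded and $Eg^2=O(h^7)$, so

$$E\Big[\sum_i\{g(X_i)-\theta\}\Big]^4\le C(nh^7+n^2h^{14})\le C.$$

By (3.3), $n\varepsilon\|W_h-EW_h\|_4=O(\varepsilon)$, and Section 6.3 showed that $n\varepsilon EW_h=O(\varepsilon^3)$. This proves (6.5) for $p=4$. ∎

## 7. References

Bowman, A. W. (1984), "An Alternative Method of Cross-Validation for the Smoothing of Density Estimates," *Biometrika* 71, 353–360.

Burkholder, D. L. (1973), "Distribution Function Inequalities for Martingales," *Annals of Probability* 1, 19–42.

Chiu, S.-T. (1991), "Bandwidth Selection for Kernel Density Estimation," *Annals of Statistics* 19, 1883–1905.

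Hall, P. (1984), "Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators," *Journal of Multivariate Analysis* 14, 1–16.

Hall, P., and Marron, J. S. (1987), "Extent to Which Least-Squares Cross-Validation Minimises Integrated Square Error in Nonparametric Density Estimation," *Probability Theory and Related Fields* 74, 567–581.

Hoeffding, W. (1948), "A Class of Statistics with Asymptotically Normal Distribution," *Annals of Mathematical Statistics* 19, 293–325.

Jammalamadaka, S. R., and Janson, S. (1986), "Limit Theorems for a Triangular Scheme of U-Statistics with Applications to Inter-Point Distances," *Annals of Probability* 14, 1347–1358.

Lee, J., Ryu, S., Lee, J., and Jeon, J. M., "Pointwise Confidence Intervals and Bandwidth Selection for Kernel Density and Regression Estimation on Riemannian Manifolds," arXiv:2612.43616.

Nolan, D., and Pollard, D. (1987), "U-Processes: Rates of Convergence," *Annals of Statistics* 15, 780–799.

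Park, B. U., and Marron, J. S. (1990), "Comparison of Data-Driven Bandwidth Selectors," *Journal of the American Statistical Association* 85, 66–72.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2016), "Asymptotic Normality of Quadratic Estimators," *Stochastic Processes and Their Applications* 126; arXiv:1512.02280.

Rudemo, M. (1982), "Empirical Choice of Histograms and Kernel Density Estimators," *Scandinavian Journal of Statistics* 9, 65–78.

Savchuk, O. Y., Hart, J. D., and Sheather, S. J. (2010), "Indirect Cross-Validation for Density Estimation," *Journal of the American Statistical Association* 105; arXiv:0812.0051.

Scott, D. W., and Terrell, G. R. (1986), "Biased and Unbiased Cross-Validation in Density Estimation," Technical Report 23, Laboratory for Computational Statistics, Stanford University. Journal version: *Journal of the American Statistical Association* 82 (1987), 1131–1146. Our numbering refers to the report.

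van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

van Es, B. (1992), "Asymptotics for Least Squares Cross-Validation Bandwidths in Nonsmooth Cases," *Annals of Statistics* 20, 1647–1657.
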